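# Sharp Bounds for Freezing the EM-Preconditioner in ECT Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-dynamic preconditioned alternating projection algorithm (PAPA) for emission computed tomography (ECT) updates its EM-preconditioner for $l$ iterations and then freezes it. We determine the worst-case cost of freezing for problems with $d$ voxels of equal sensitivity, $N$ detected photons and a uniform initial image matched to the counts. Let $\tau\le1$ be the step size after freezing, and let $c,C$ denote absolute constants.

We first show that the safe freezing time has order $\tau N\ln d$. If $l\ge C\tau N\ln d$, the algorithm converges without regularization. It also converges with one inner iteration and a regularization parameter below a problem-dependent threshold. If $d$ is large and $C\ln d\le l\le c\tau N\ln d$, it can oscillate forever, both without regularization and with a one-dimensional total variation penalty in an explicit parameter range.

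We then find the exponent of the worst-case convergence rate. Without regularization, for fixed $l\ge3$, small $\varepsilon\ge1/N$ and $\tau$ below an explicit bound, the number of iterations needed to reach objective error $\varepsilon N$ has exact order $d\,\varepsilon^{-(l-1)}/\tau$. The iteration that is never frozen needs at most $\lceil\varepsilon^{-1}\ln d\rceil$.

## 1 Introduction

Emission computed tomography estimates a radiotracer distribution from photon counts. The usual estimator minimizes a Poisson negative log-likelihood, often with a total variation (TV) penalty. The classical expectation-maximization (EM) algorithm [12] is a gradient method whose diagonal preconditioner is the current image divided by the voxel sensitivities. Many reconstruction algorithms borrow this preconditioner.

Krol, Li, Shen and Xu [7] built it into PAPA. Their convergence theorem requires a fixed preconditioner. They therefore proposed a semi-dynamic algorithm, which stops updating the preconditioner after $l$ iterations, and supported it by observing that the preconditioner soon changes very little. Their experiments use $l=100$ and a unit step, although their theorem only covers steps proportional to the square of the background level. A similar early freeze appears in the winning entry of the 2024 PETRIC reconstruction challenge [4].

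The two phases of such an algorithm have been studied separately. For a fixed metric, Chen, Huang and Zhang [1] enlarged the step-size range of PAPA to twice the reciprocal of the global Lipschitz constant. Lin, He, Schmidtlein and Han [9] proved rates for an accelerated method with a fixed preconditioner, with constants that depend on the distance to a solution in the preconditioned norm. For the EM algorithm, Zhao [14] obtained a data-independent rate $O(\ln d/k)$ from a recursion that also appears in [6]. A regularized multiplicative scheme is analyzed in [11]. It is also known that zero entries of the EM-preconditioner immobilize voxels, and positive floors are used to prevent this [4, 10]. To our knowledge, no earlier result determines when the preconditioner can be frozen or what rate remains afterwards.

We answer both questions, in the worst case, for the class of problems described in the abstract and for zero or weak regularization. The smallest freezing time that makes a step $\tau$ safe has order $\tau N\ln d$, as long as $d$ and $\tau N$ are large (Theorems 3.4 and 4.5). The sufficient condition does not involve the background. For the unit step, freezing thus becomes safe only when the EM bound already guarantees an objective error of order one. We also show that each additional update of the preconditioner raises the exponent of $1/\varepsilon$ in the worst-case complexity by exactly one, for $l\ge3$ (Theorems 5.2 and 5.3). The upper bound on the complexity is for the unregularized problem and small steps. Neither lower bound relies on a zero entry of the preconditioner.

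Several ideas in the proofs come from earlier work. Controlling the Hessian by the gradient along a trajectory is the method of generalized smoothness [8]. Our use of integer counts is a form of the self-concordance exploited in [13]. Lower bounds for a multiplicative update on the optimal support have an analogue in optimal design [5]. A different polynomial slowdown of Euclidean methods, for optimization over measures, was found by Chizat [2].

The remainder of the paper has five sections. Section 2 describes the model and the algorithm. Section 3 proves convergence for late freezing, and Section 4 constructs the matching oscillating example. Section 5 determines the iteration complexity. Section 6 contains concluding remarks.

## 2 Semi-Dynamic PAPA for ECT Reconstruction

In this section we fix the class of problems, rewrite the algorithm in units of counts, and collect the properties of the EM algorithm that we need.

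The symbol $\odot$ denotes componentwise multiplication. Quotients, minima and the positive part $(\cdot)_+$ of vectors are also taken componentwise. For $d\ge3$, let $\mathcal P(N,d)$ be the class of triples $(A,g,\gamma)$, with any number $m$ of detector bins, such that

- $A\in\mathbb R_+^{m\times d}$ and $A^\top1=s1$, where $s:=N/d$;
- $g$ is a vector of nonnegative integers with sum $N$, and $A^\top g\ne0$;
- $\gamma$ is a positive vector.

The value of $s$ means that the initial image $f^{(0)}=1$ accounts for $N$ counts. The reconstruction model is

$$\min\{F_1(f)+\lambda\varphi(Bf):f\in\mathbb R^d_+\},\qquad F_1(f):=\langle Af,1\rangle-\langle\ln(Af+\gamma),g\rangle, \tag{1}$$

where $B\neq0$ and $\varphi$ is finite, nonnegative, convex and positively homogeneous.

Fix a freezing time $l\ge1$, a step $\tau\in(0,1]$ and an inner iteration number $r\ge1$. Set $\tau_k:=1$ for $k<l$ and $\tau_k:=\tau$ for $k\ge l$, and let

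$$S_k:=\operatorname{diag}\big(f^{(\min\{k,l\})}/s\big),\qquad \mu_k:=\frac1{2\lambda\|B\|_2^2\|S_k\|_2}.$$

Let $\Pi_k$ be the projection onto $\mu_k^{-1}\partial\varphi(0)$. Starting from $f^{(0)}=1$ and $b^{(0)}=0$, the algorithm computes

$$\begin{cases}h^{(k)}=\big(f^{(k)}-\tau_kS_k(\nabla F_1(f^{(k)})+\lambda\mu_kB^\top b^{(k)})\big)_+,\\ b^{(k+1)}=\big(\Pi_k(\cdot+Bh^{(k)})\big)^r(b^{(k)}),\\ f^{(k+1)}=\big(f^{(k)}-\tau_kS_k(\nabla F_1(f^{(k)})+\lambda\mu_kB^\top b^{(k+1)})\big)_+.\end{cases} \tag{2}$$

For $\tau=1$ this is Algorithm 3 of [7] with the parameter rule of its experiments, $\mu_k$ being frozen together with $S_k$.

We now put $x:=sf$ and $P:=A/s$, and define

$$u(x):=Px+\gamma,\qquad R(x):=P^\top\frac g{u(x)},\qquad F(x):=F_1(x/s),\qquad\Phi(x):=F(x)+\lambda\varphi(Bx/s).$$

Then $\nabla F=1-R$ and $x^{(0)}=s1$, and (2) gives

$$x^{(k+1)}=\Big(x^{(k)}+\tau_k\,x^{(\min\{k,l\})}\odot\big(R(x^{(k)})-1-q^{(k)}\big)\Big)_+,\qquad q^{(k)}:=\frac{\lambda\mu_k}sB^\top b^{(k+1)}. \tag{3}$$

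The strength of the regularization is measured by

$$\eta:=\frac\lambda s\max\{\|B^\top b\|_\infty:b\in\partial\varphi(0)\}.$$

We have $\|q^{(k)}\|_\infty\le\eta$ and $F(x)\le\Phi(x)\le F(x)+\eta\|x\|_1$. For $\lambda=0$ the algorithm is defined by (3) with $q^{(k)}=0$, so its first $l$ steps are EM steps. We write $\bar x:=x^{(l)}$.

Let $x_\star$ minimize $F$ on $\mathbb R^d_+$, and put $u_\star:=u(x_\star)$ and $R_\star:=R(x_\star)$. The optimality conditions are $R_\star\le1$ and $x_\star\odot R_\star=x_\star$. Since $\|x\odot R(x)\|_1\le N$ for every $x\ge0$, the vector $x_\star$ and all EM iterates have $\ell^1$-norm at most $N$. With $\rho(x):=u(x)/u_\star$ and $\omega(t):=t-1-\ln t$, direct expansion gives

$$E(x):=F(x)-F(x_\star)=\langle x,1-R_\star\rangle+\sum_ig_i\,\omega(\rho_i(x)). \tag{4}$$

Every term on the right is nonnegative. Concavity of the logarithm gives the EM majorization (see [3]): if $x,y\ge0$ have the same support, then

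$$F(y)-F(x)\le\sum_{j:\,x_j>0}\big[y_j-x_j-x_jR_j(x)\ln(y_j/x_j)\big]. \tag{5}$$

We call voxel $j$ *unseen* if $(P^\top g)_j=0$. Such a voxel has $R_j\equiv0$. It vanishes in $x_\star$ and in all EM iterates from the first step on, while the other voxels stay positive under EM.

The next lemma is the bound of [14]. We include a proof because our model has a background.

**Lemma 2.1.** *If $\lambda=0$, then $E(\bar x)\le N\ln d/l$.*

*Proof.* Put $\beta_i:=\gamma_i/u_{\star,i}$ and $\pi_{ij}:=P_{ij}g_i/u_{\star,i}$. For $j$ in the support of $x_\star$ we have

$$\sum_i\pi_{ij}=1,\qquad R_j(x)=\sum_i\frac{\pi_{ij}}{\rho_i(x)};\qquad\text{moreover,}\quad\sum_jx_{\star,j}\pi_{ij}=g_i(1-\beta_i). \tag{6}$$

Let $x^+:=x\odot R(x)$. Jensen's inequality yields $\sum_jx_{\star,j}\ln R_j\ge-\sum_ig_i(1-\beta_i)\ln\rho_i$. In addition,

$$\|x_\star\|_1-\|x^+\|_1=\sum_ig_i\beta_i(1/\rho_i-1)\ge-\sum_ig_i\beta_i\ln\rho_i .$$

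Adding these inequalities shows that the nonnegative function $D(x):=\sum_j[x_{\star,j}\ln(x_{\star,j}/x_j)-x_{\star,j}+x_j]$ satisfies $D(x)-D(x^+)\ge E(x)$.

With $t:=\|x_\star\|_1\in[0,N]$, convexity in $t$ gives $D(s1)\le t\ln(t/s)-t+N\le N\ln d$. By (5), $E$ does not increase under EM. Summing over $l$ steps completes the proof. ☐

## 3 Convergence Analysis

In this section we prove that a freezing time of order $\tau N\ln d$ is sufficient. The difficulty is that the curvature of $F$ on a level set can be exponentially large in the level. We show that the frozen iteration avoids the region where this happens.

Until Theorem 3.4 we take $\lambda=0$ and delete the unseen voxels, so that $\bar x>0$. Let $W:=\operatorname{diag}(\bar x)$ and $\Delta:=N\ln d/l$. As in [7], we write $\|v\|_W^2:=\sum_jv_j^2/\bar x_j$ and $\|v\|_{W^{-1}}^2:=\sum_j\bar x_jv_j^2$.

Let $\Lambda:=\max\{\rho_i(\bar x):g_i>0\}$. The inequality $\omega(t/2)\ge0$ reads

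$$t\le2\omega(t)+2\ln2, \tag{7}$$

so (4) gives $\Lambda\le2\Delta+2\ln2$. By the Cauchy–Schwarz inequality, $(Pv)_i^2\le u_i(\bar x)\sum_jP_{ij}v_j^2/\bar x_j$. Together with $R_\star\le1$, this implies

$$\sum_ig_i\frac{(Pv)_i^2}{u_{\star,i}^2}\le\Lambda\|v\|_W^2. \tag{8}$$

We first extend this curvature bound from $x_\star$ to the whole level set.

**Lemma 3.1.** *If $x\ge0$, $E(x)\le\Delta$ and $G(x):=\|(R(x)-1)_+\|_{W^{-1}}^2$, then for all $v$,*

$$\langle\nabla^2F(x)v,v\rangle\le\big(80(1+\Delta)+12G(x)\big)\|v\|_W^2.$$

*Proof.* The left side equals $\sum_ig_i(Pv)_i^2/u_i^2$. Let $I:=\{i:\rho_i(x)<1/2\}$. By (8), the bins outside $I$ contribute at most $4\Lambda\|v\|_W^2\le(8\Delta+6)\|v\|_W^2$.

Put $R^I_j:=\sum_{i\in I}P_{ij}g_i/u_i$. Since $g_i\le g_i^2$, the bins in $I$ contribute at most

$$\Big(\sum_{i\in I}g_i\frac{|(Pv)_i|}{u_i}\Big)^2\le\|R^I\|_{W^{-1}}^2\|v\|_W^2 .$$

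With $V_j:=\sum_i\pi_{ij}(1-1/\rho_i)_+$ we have $R-R_\star\ge R^I/2-V$. Hence

$$R^I\le2\big[(R-1)_++(1-R_\star)+V\big].$$

By (4) and $0\le R_\star\le1$, we have $\|1-R_\star\|^2_{W^{-1}}\le\Delta$. To bound $V$ we use $\sum_i\pi_{ij}\le1$, inequality (7), and $(1-1/t)_+^2\le\min\{1,2\omega(t)\}$. They give

$$\|V\|_{W^{-1}}^2\le\sum_ig_i\,\rho_i(\bar x)\big(1-1/\rho_i(x)\big)_+^2\le2\Delta+4\Delta\ln2\le5\Delta .$$

Thus $\|R^I\|_{W^{-1}}^2\le12(G(x)+6\Delta)$, and the result follows. ☐

Let $T_\sigma x:=(x-\sigma W\nabla F(x))_+$. We call the step from $x$ to $T_\sigma x$ *short* if $\|T_\sigma x-x\|_W^2\le\sigma/100$. The next lemma shows that a short step is followed by another short step.

**Lemma 3.2.** *Let $\sigma(1+\Delta)\le10^{-4}$ and $E(x)\le\Delta$. If the step from $x$ to $x':=T_\sigma x$ is short, then $\|T_\sigma x'-x'\|_W\le\|x'-x\|_W$, and for every $y\ge0$,*

$$F(x')\le F(y)+\frac{\|x-y\|_W^2-\|x'-y\|_W^2}{2\sigma}. \tag{9}$$

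*Proof.* Coordinates with $R_j>1$ are not projected, so $\sigma^2G(x)\le\sigma/100$. Lemma 3.1 then gives $\sigma\nabla^2F(x)\preceq\frac14W^{-1}$. For every bin with $g_i\ge1$ it follows that

$$\big(u_i(x')/u_i(x)-1\big)^2\le\langle\nabla^2F(x)(x'-x),x'-x\rangle\le1/400 .$$

Consequently $0\preceq\sigma\nabla^2F\preceq W^{-1}$ on the segment $[x,x']$.

The map $I-\sigma W\nabla F$ therefore does not increase the $W$-distance between $x$ and $x'$. The map $(\cdot)_+$ is the projection onto $\mathbb R^d_+$ in the same norm, which proves the first assertion.

The Hessian bound also gives $F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\|x'-x\|_W^2/(2\sigma)$. Combining this with the convexity of $F$ and the variational inequality of the projection yields (9). ☐

The first frozen step need not be short, since $G(\bar x)$ is not controlled by $\Delta$. We handle the initial steps by viewing them as damped EM steps.

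**Proposition 3.3.** *If $\tau(1+\Delta)\le10^{-4}$, then $x^{(k)}$ converges to a minimizer of $F$. Moreover, if $\tau k\ge1$ and $y\ge0$, then*

$$F(x^{(l+k)})\le F(y)+\frac{2\|y-\bar x\|_W^2+2\Delta}{\tau k}+\frac12 . \tag{10}$$

*Proof.* Let $k\le1/(2\tau)$, $x:=x^{(l+k)}$ and $e:=R(x)-1$. Since $R\ge0$, we have $x\ge(1-k\tau)\bar x\ge\bar x/2$. The next step is therefore unprojected and equals $v:=\tau\bar x\odot e$.

Put $\theta_j:=\tau\bar x_j/x_j\le2\tau$. From (5) and $\ln(1+t)\ge t/(1+t)$ we get

$$F(x)-F(x+v)\ge\sum_j\frac{x_j\theta_j(1-\theta_j)e_j^2}{1+\theta_je_j}\ge\frac1{4\tau}\Big(\sum_{e_j\le1/\tau}\frac{v_j^2}{\bar x_j}+\sum_{e_j>1/\tau}v_j\Big). \tag{11}$$

The first inequality, with $2\theta_j$ in place of $\theta_j$, also shows that $F(x+2v)\le F(x)$.

Suppose that this step is not short. Then some $\sigma<\tau$ satisfies $\sigma\|e\|_{W^{-1}}^2=1/100$. Inequality (9) with $y=x$ gives $F(x+\frac\sigma\tau v)\le F(x)-1/200$. Convexity on the segment from this point to $x+2v$ gives $F(x+v)\le F(x)-1/400$.

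Since $E(\bar x)\le\Delta$ and $400\Delta+1\le1/(2\tau)$, a short step occurs at some index $l+k_0$ with $k_0\le400\Delta$. By Lemma 3.2, all later steps are short, do not increase $F$, and satisfy (9). Hence for $k>k_0$ and $y'\ge0$,

$$F(x^{(l+k)})\le F(y')+\frac{\|x^{(l+k_0)}-y'\|_W^2}{2\tau(k-k_0)} . \tag{12}$$

Thus $E(x^{(k)})\to0$. By (9), the $W$-distance to every minimizer is eventually nonincreasing, so the sequence converges to a minimizer.

Finally, write $x^{(l+k_0)}=\bar x+v'+v''$, where $v''$ collects the coordinate increments made with $e_j>1/\tau$. Summing (11) gives $v''\ge0$, $\|v''\|_1\le4\tau\Delta\le1/2$ and $\|v'\|_W^2\le4\tau k_0\Delta\le\Delta$. Since $\nabla F\le1$, we have $F(y+v'')\le F(y)+1/2$. If $\tau k\ge1$, then $k-k_0\ge k/2$. Taking $y':=y+v''$ in (12) proves (10). ☐

To include regularization we use [1, Theorem 3.1], after the change of variables $f\mapsto S^{-1/2}f$. Consider (2) with $r=1$, constant $\tau$ and $\mu$, and a constant positive diagonal matrix $S$. Replace $F_1$ by a convex function on $\mathbb R^d$ whose gradient is $L_S$-Lipschitz in the new variables, and assume that a minimizer exists. The theorem states that the iterates converge to a fixed point if $\tau L_S<2$ and $\tau\lambda\mu\|BS^{1/2}\|_2^2<1$.

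**Theorem 3.4.** *Consider a problem in $\mathcal P(N,d)$. Let $\tau\in(0,1]$ and $l\ge10^6\,\tau N\ln d$.*

*(i) If $\lambda=0$, the iterates converge to a solution of (1).*

*(ii) If $r=1$, there is $\lambda_0>0$, depending on the problem, $\varphi$, $B$, $l$ and $\tau$, such that the same holds for $0<\lambda\le\lambda_0$.*

*Proof.* First let $\lambda=0$. If $\Delta>1/60$, then $\tau(1+\Delta)\le61\tau\Delta\le10^{-4}$, and Proposition 3.3 gives (i). If $\Delta\le1/60$, then $\Lambda\le1.2$, because $\omega(1.2)>1/60$. In both cases $\tau\Lambda\le1.2$.

Define $\widetilde F$ by replacing $-\ln t$ in the $i$-th term of $F$, for $t<0.8u_{\star,i}$, by its tangent line at $0.8u_{\star,i}$. By (8), the gradient of $\widetilde F$ is Lipschitz in the $W$-metric with constant $\Lambda/0.64<2/\tau$.

Identity (4) holds for $\widetilde F$ with $\omega$ modified in the same way, and $\omega(0.8)>1/60$. Hence the compact set $\Omega:=\{x\ge0:E(x)\le1/60\}$ is also the corresponding level set of $\widetilde F$, and $F=\widetilde F$ near $\Omega$.

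It follows that $T_\tau$ acts on $\Omega$ as a projected gradient step for $\widetilde F$ with an admissible step size. It maps $\Omega$ into itself, strictly decreases $E$ away from the minimizers, and its iterates converge to a minimizer. This completes (i). By compactness, $\max_\Omega E\circ T_\tau<1/60$.

Now let $\lambda>0$ be small. By (3), every fixed finite part of the trajectory tends to that for $\lambda=0$ as $\eta\to0$. In particular, so does $\bar x$. If $\eta<1/2$, the unseen voxels vanish in both $f^{(k)}$ and $h^{(k)}$ for $k\ge l+2/\tau$. On the other voxels the trajectory enters $\Omega$. It stays there by the strict inequality above and uniform continuity.

From then on, (2) coincides with the iteration for $\widetilde F$ on the seen voxels. The step condition remains strict for small $\lambda$, and $\tau\lambda\mu_l\|BS_l^{1/2}\|_2^2\le1/2$. The cited theorem gives convergence to a fixed point whose primal part lies in $\Omega$. This point satisfies the optimality conditions of (1) on the seen voxels. It satisfies them on the unseen voxels because $1-\eta>0$. ☐

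## 4 A TV-Regularized Problem with Persistent Oscillation

In this section we show that the order $\tau N\ln d$ cannot be reduced. We use the total variation of [7] on a $1\times1\times d$ array,

$$\varphi(Bf)=\sum_{j=2}^d|f_j-f_{j-1}|, \tag{13}$$

for which $\|B\|_2^2\le4$ and $\eta=2\lambda/s$.

In our example, two voxels are bright when the preconditioner is frozen. A slow transfer of activity elsewhere later dims them, until each is determined mainly by a bin with one count. Their frozen steps are then too large. An unstable solution could still attract one particular trajectory, and the second voxel serves to exclude this possibility.

Fix an integer $L$, a freezing time $l$ with $3\ln(dL)\le l\le L$, and a scalar background $\gamma\in(0,1/2]$. In this section we put

$$\Delta:=\frac{N\ln d}L,\qquad\delta:=\frac\Delta{4N},\qquad K_1:=\Big\lfloor\frac\Delta{C_0}\Big\rfloor,\qquad K_2:=480K_1,\qquad n:=N-K_1-K_2-2,$$

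where $C_0$ is a large absolute constant. Having fixed $C_0$, we assume that

$$\frac1d,\qquad\delta,\qquad\frac1{\tau\Delta},\qquad\eta\max\Big\{\frac s\Delta,\frac\Delta s\Big\} \tag{14}$$

are all below a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute.

The $J:=\lfloor(d-1)/2\rfloor$ voxels in positions $2,4,\dots,2J$ are called *active*. The others are unseen and are called *separators*. Three active coordinates of $x$ are denoted by $a_1$, $a_2$ and $nZ$. The remaining $J-3$ form the *bulk*, and their sum is denoted by $nY$. Five bins are defined as follows.

| Count | Mean, up to a constant factor |
|---|---|
| $n$ | $U:=\frac12+Y+(1+\delta)Z$ |
| $K_i$, for $i=1,2$ | $a_i/K_i+\frac14+100Z$ |
| $1$, for $i=1,2$ | $a_i+0.95+8Y$ |

Each factor is chosen to make the constant term equal to $\gamma$. The columns of the resulting matrix have sums below one. A sixth bin, with count zero, raises every column sum of $P$ to one. This defines a problem in $\mathcal P(N,d)$ that does not depend on $l$, $\tau$, $r$ or $\lambda$.

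The multipliers $R_j$ of the bulk voxels, the voxel $nZ$ and the voxels $a_i$ are, respectively,

$$\frac1U+e_Y,\qquad\frac{1+\delta}U+e_Z,\qquad R_{a_i}=\frac1{a_i/K_i+\frac14+100Z}+\frac1{a_i+0.95+8Y}.$$

Here

$$e_Y=\frac8n\sum_{i=1}^2\frac1{a_i+0.95+8Y},\qquad0\le e_Z\le\frac{400(K_1+K_2)}n .$$

For $C_0$ large, (14) gives $e_Y,e_Z\in[0,\delta/100]$.

We first study the *reduced iteration*, which is (3) on the active voxels with $q_j^{(k)}=\eta$. Lemma 4.4 will show that PAPA follows it exactly. Iteration numbers are written as subscripts on scalar variables.

Put $\xi:=1/U-1-\eta$. An unprojected step has the form

$$Y^+-Y=\sigma_Y(\xi+e_Y),\qquad Z^+-Z=\sigma_Z(\xi+\delta/U+e_Z), \tag{15}$$

where $(\sigma_Y,\sigma_Z)$ equals $(Y,Z)$ before freezing and $\tau(Y_l,Z_l)$ afterwards. Since $\xi^+-\xi=-(U^+-U)/(UU^+)$, we obtain

$$\xi^+=(1-\theta)\xi-\theta\zeta,\qquad\theta:=\frac{\sigma_Y+(1+\delta)\sigma_Z}{UU^+}. \tag{16}$$

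Here $\zeta$ is the average of $e_Y$ and $\delta/U+e_Z$ with weights $\sigma_Y$ and $(1+\delta)\sigma_Z$. If $U\ge0.9$, then $0\le\zeta\le2\delta$. If also $\sigma_Z/\sigma_Y\le1/100$, then $\zeta\le\delta/20$.

The first lemma describes the state at the freezing time.

**Lemma 4.1.** *For $k\le l$ the reduced iteration satisfies*

$$0.4\le Y_k\le0.6,\qquad1\le\frac{(J-3)Z_k}{Y_k}\le e^{2\delta k},\qquad|\xi_k|\le0.7^k+\frac\delta{20},$$

*as well as $a_{i,k}\ge\min\{2^ks,K_i/5\}$, and $a_{i,k}\le2K_i$ if $k\ge1$. In particular,*

$$0<Z_l\le2d^{-1/2},\qquad|\xi_l|\le\delta/10,\qquad K_i/5\le a_{i,l}\le2K_i .$$

*Proof.* We use induction on $k$. Initially $Y_0$ is close to $1/2$ and $(J-3)Z_0=Y_0$. Since $e^{2\delta L}=\sqrt d$, the induction hypothesis gives $Z_k\le2d^{-1/2}$.

The map $Y\mapsto Y/(\frac12+Y)$ sends $[0.4,0.6]$ into $[0.44,0.55]$. The actual update differs from it by $O(Z_k+\delta+\eta)$, so the bounds on $Y$ persist. By (15), the ratio $Z/Y$ is multiplied by a factor in $[1,1+2\delta]$. In (16) we have $0.3\le\theta\le1$ and $\zeta\le\delta/20$, which gives the bound on $\xi$.

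The upper bound on $a_i$ follows from $a_iR_{a_i}\le K_i+1$. For $t:=a_i/K_i$, condition (14) gives $\eta\le0.01$ and $\eta t\le0.01$. Hence

$$t^+\ge\frac t{t+0.3}-\eta t\ge\min\{2t,1/5\}.$$

The final assertions use $s\ge K_i/d$ and $l\ge3\ln(dL)$. ☐

After freezing, the voxel $a_i$ has step size $M_i:=\tau a_{i,l}$. Lemma 4.1 and (14) give

$$M_1\ge1200,\qquad M_2\ge48M_1 . \tag{17}$$

At $a_i=0$, the quantity $R_{a_i}-1-\eta$ is the same for both voxels. We denote it by $\psi_k:=\Psi(Y_k,Z_k)$, where

$$\Psi(Y,Z):=\frac1{\frac14+100Z}+\frac1{0.95+8Y}-1-\eta .$$

We next show that both voxels are driven to zero and are then released at the same iteration.

**Lemma 4.2.** *In the reduced iteration, every active multiplier is at least $1/200$ for $k\ge l$. Moreover, there is $k_0>l$ such that:*

*(i) $a_{1,k_0}=a_{2,k_0}=0$, and for $k\ge k_0$,*

$$a_{i,k+1}=\big(a_{i,k}+M_i(\psi_k-\chi_{i,k})\big)_+\quad\text{with}\quad\tfrac13\min\{a_{i,k},1\}\le\chi_{i,k}\le2a_{i,k}; \tag{18}$$

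*(ii) $0<\psi_k\le1/10$ for $k\ge k_0$, and $\psi_k\ge1/50$ for all large $k$;*

*(iii) $\psi_{k+1}\le100\psi_k$ for $k>k_0$.*

*Proof.* We begin with the motion of $Y$ and $Z$. We claim that for $k\ge l$,

$$-2\delta\le\xi_k\le\delta/10,\qquad\text{and}\qquad\xi_k\ge-\delta/10\ \text{ if }Y_k>0. \tag{19}$$

This holds for $k=l$. Assume it for $k$, and put $v:=\sigma_Z\delta\le\tau\delta$. By (15),

$$v/2\le Z_{k+1}-Z_k\le2v\quad\text{if }Y_k>0. \tag{20}$$

If $Y_k=0$, then $Z_k$ is close to $1/2$ and changes by at most $2v$. So $Z$ is never projected.

If $Y_{k+1}>0$, then $Y_k>0$ or $\xi_k>-e_Y$. In either case $|\xi_k|\le\delta/10$, and (16) gives $|\xi_{k+1}|\le\delta/10$. If $Y_{k+1}=0$, then (15) and (16) hold with $\sigma_Y$ replaced by a number in $[0,\sigma_Y]$, and they give $-2\delta\le\xi_{k+1}\le\delta/10$. This proves (19).

By (19), we have $|Y_{k+1}-Y_k|\le2\tau\delta$ and

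$$Y_k+Z_k=\frac1{1+\eta}-\frac12+O(\delta). \tag{21}$$

Thus $Z$ increases according to (20) until $Y$ reaches zero. We also have

$$Y_k\le Y_j+O(\delta)\qquad\text{for }l\le j\le k. \tag{22}$$

To see this, apply (20) and (21) from the last index in $[j,k]$ at which $Y$ vanishes, or from $j$ if there is none.

We turn to the voxels $a_i$. Since $R_{a_i}\le\min\{6,(K_i+1)/a_i\}$ and $M_i\le2K_i$, we have $a_{i,k}\le14K_i$. Together with (21), this gives the lower bound on the multipliers.

On its first passage, $Z$ spends at least $0.02/v$ consecutive steps in $[0.22,0.28]$. There $Y\ge0.2$ and $R_{a_i}\le1/2$. Each of these steps lowers $a_i$ by at least $\tau K_i/10$ until it reaches zero. Both voxels therefore vanish at the index $k_*$ at which the passage ends. They remain zero up to and including the first later index $k_0$ with $\psi_{k_0}>0$.

Let $k_1$ be the first index with $8Y_{k_1}\le0.025$. By (22), we have $8Y_k\le0.03$, and hence $\psi_k\ge1/50$, for all $k\ge k_1$. In particular, $k_0\le k_1$.

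The inequalities $\psi_{k_0}>0$ and $Z_{k_0}\ge0.22$ force $0.95+8Y_{k_0}<1.05$. By (21) and (22), for all $k\ge k_0$ we then have

$$0.95\le0.95+8Y_k\le1.1,\qquad Z_k\ge0.4 .$$

These bounds give $\psi_k\le1/10$. They also give (18), where $\chi_{i,k}$ is the value of $R_{a_i}$ at $a_i=0$ minus its value at $a_{i,k}$.

It remains to prove that $\psi_k>0$ and (iii) hold before $k_1$. For this we remove the feedback of $a_1,a_2$ on $Y$. Let

$$p(Y,Z):=\frac1{\frac12+Y+(1+\delta)Z}+\frac{16/n}{0.95+8Y}-1-\eta .$$

Define $\widehat Y_{k_*}:=Y_{k_*}$ and $\widehat Y_{k+1}:=\widehat Y_k+\sigma_Yp(\widehat Y_k,Z_k)$ for $k_*\le k<k_1$. In this range $Y_k$ is not projected. It obeys the same recursion, with $p$ decreased by at most $\frac9n\min\{a_{1,k}+a_{2,k},2\}$.

Near the trajectory, both partial derivatives of $p$ lie in $[-1.05,-0.95]$, and $0.4\tau\le\sigma_Y\le0.6\tau$. The recursion is therefore a contraction in $Y$, and induction gives

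$$|\widehat Y_k-Y_k|\le\frac{10}n\max_{k_*\le j<k}\min\{a_{1,j}+a_{2,j},2\}. \tag{23}$$

By the mean value theorem, the decrements $D_k:=\widehat Y_k-\widehat Y_{k+1}$ satisfy

$$D_{k+1}=(1-\sigma_Y\alpha_k)D_k+\sigma_Y\alpha_k'(Z_{k+1}-Z_k),\qquad\alpha_k,\alpha_k'\in[0.95,1.05].$$

By (20), the distance from $D_k$ to $[0.45v,2.3v]$ is multiplied by at most $1-\tau/3$ in each step. It starts at $O(\tau\delta)$, and $k_0-k_*\ge0.05/v$. From $k_0$ on it is therefore at most $O(\tau\delta)e^{-\tau/(60v)}=O(\delta v)$. Hence $v/3\le D_k\le3v$ for $k_0\le k<k_1$.

In this range $6\le-\partial_Y\Psi\le9$ and $|\partial_Z\Psi|\le1/16$. The sequence $\widehat\psi_k:=\Psi(\widehat Y_k,Z_k)$ thus starts at $\widehat\psi_{k_0}=\psi_{k_0}>0$ and has increments in $[v,30v]$.

By (18), the voxel $a_i$ cannot increase while it exceeds three times the running maximum of $\psi$. Consequently $a_{i,k}\le(M_i+3)\max_{k_0\le j<k}\psi_j$. Since $M_2/n=O(\delta)$, estimate (23) gives

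$$|\psi_k-\widehat\psi_k|\le\tfrac14\max_{k_0\le j<k}\psi_j\qquad\text{for }k_0<k\le k_1 .$$

Induction yields $\frac12\widehat\psi_k\le\psi_k\le\frac32\widehat\psi_k$, so $\psi_k>0$. For $k_0<k<k_1$ we have $\widehat\psi_k\ge v$, and thus $\psi_{k+1}/\psi_k\le3\cdot31<100$. For $k\ge k_1$ the ratio is at most $5$. ☐

The ratio $\psi_{k_0+1}/\psi_{k_0}$ is not controlled. The next lemma shows that, whatever its value, one of the two voxels oscillates.

**Lemma 4.3.** *For some $i\in\{1,2\}$ and all large $k$ of one parity, $a_{i,k}=0$ and $a_{i,k+1}\ge M_i/100$.*

*Proof.* Suppose that $k\ge k_0$ satisfies

$$a_{i,k}\le\psi_k/4,\qquad\psi_{k+1}\le M_i\psi_k/12 . \tag{24}$$

Then (18) gives $M_i\psi_k/2\le a_{i,k+1}\le2M_i\psi_k$. Hence

$$\chi_{i,k+1}\ge\min\{M_i\psi_k/6,\,1/3\}\ge2\psi_k+\psi_{k+1},$$

and so $a_{i,k+2}=0$. By (17) and Lemma 4.2(iii), condition (24) then holds at $k+2$ as well. In view of Lemma 4.2(ii), it suffices to verify (24) once.

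If $\psi_{k_0+1}\le M_2\psi_{k_0}/12$, it holds for $i=2$ and $k=k_0$. Otherwise,

$$a_{1,k_0+1}=M_1\psi_{k_0}<\frac{12M_1}{M_2}\psi_{k_0+1}\le\frac{\psi_{k_0+1}}4,$$

and it holds for $i=1$ and $k=k_0+1$. ☐

We now return to the full algorithm and its dual variable.

**Lemma 4.4.** *For every $r\ge1$, the active voxels of (2) follow the reduced iteration.*

*Proof.* There is nothing to prove for $\lambda=0$. Let $\lambda>0$. Each active voxel has two neighbors, both separators. Call $b^{(k+1)}$ *saturated* if, on every edge at an active voxel, it has modulus $1/\mu_k$ and contributes positively to $B^\top b^{(k+1)}$ at that voxel. Saturation gives $q_j^{(k)}=\eta$ on the active voxels.

We prove saturation by induction. Put $\widetilde x:=sh^{(k)}$ and $1/\mu_{-1}:=0$. It suffices to show that

$$\widetilde x_j-\widetilde x_{j'}\ge(s/\mu_k-s/\mu_{k-1})_+\quad\text{for every active }j\text{ and every separator }j'. \tag{25}$$

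Indeed, the first inner projection then saturates the dual variable on these edges, and the later ones leave it unchanged there.

Let $k\le l$, so that $s/\mu_k=\eta\|B\|_2^2\|x^{(k)}\|_\infty$. By Lemma 4.1, every voxel other than $nZ$ is $O(s+\Delta)$. Also $nZ_k\le\min\{2se^{2\delta k},n\}$, so the increments of $nZ$ are at most $nZ_k(0.7^k+2\delta)=O(s+\Delta)$. The right side of (25) is therefore $O(\eta(s+\Delta))$.

All active voxels are at least $\nu_0:=\min\{s/2,K_1/5\}$. For $k=0$, the predictor $\widetilde x$ is at least $\nu_0$ on the active voxels and zero on the separators.

For $1\le k\le l$, the separators are at most $\eta s$, the bulk voxels are at least $s/2$, and the active multipliers are at least $0.4$. It follows that $\mu_k/\mu_{k-1}\le3$, so the dual term in the predictor has modulus at most $3\eta$. Thus $\widetilde x_j\ge\nu_0/3$ and $\widetilde x_{j'}\le\eta s$. For all $k\le l$, inequality (25) now follows from the last condition in (14).

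For $k>l$ the right side of (25) is zero. Consider any frozen update, or any predictor after time $l$. A separator $j'$ decreases by at least $\tau(1-\eta)\bar x_{j'}$ until it vanishes. An active voxel $j$ decreases by at most $\tau(1-\eta)\bar x_j$, because its multiplier is at least $1/200\ge2\eta$. Since $\bar x_{j'}\le\bar x_j$, we obtain

$$\widetilde x_{j'}\le\bar x_{j'}\big(1-(k+1-l)\tau(1-\eta)\big)_+\le\widetilde x_j .$$

This proves (25). ☐

Combining the lemmas gives the lower bound.

**Theorem 4.5.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, $C\ln d\le L\le cN\ln d$ and $\gamma\in(0,1/2]$. There is a problem in $\mathcal P(N,d)$, with six bins and background $\gamma$, on which the semi-dynamic PAPA with the penalty (13) fails to converge whenever $r\ge1$ and*

$$3\ln(dL)\le l\le L,\qquad\frac L{cN\ln d}\le\tau\le1,\qquad0\le\frac\lambda s\le c\min\Big\{\frac L{d\ln d},\frac{d\ln d}L\Big\}.$$

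*One coordinate of $x^{(k)}$ is eventually zero at every second iteration and at least $c\tau N\ln d/L$ at the others.*

*Proof.* We have $\delta=\ln d/(4L)$ and $s/\Delta=L/(d\ln d)$. For suitable $c$ and $C$, the hypotheses therefore imply (14). The conclusion follows from Lemmas 4.3 and 4.4 and the bound $M_i\ge\tau K_1/5$. ☐

Taking $L=l$ shows that failure is possible for every $l$ with $C\ln d\le l\le c\tau N\ln d$, for $\lambda=0$ and all sufficiently small $\lambda>0$. This matches Theorem 3.4 up to an absolute constant.

If the number of counts per voxel is of order one and $L$ is of order $N\ln d$, the theorem allows $\lambda/s$ up to a constant independent of $d$. A single problem serves for the whole range of $l$, so choosing $l$ adaptively within that range does not help.

## 5 Iteration Complexity

In this section we determine how fast the frozen iteration reduces the objective. Its speed is governed by voxels that the solution needs but that EM has made small. We first bound the total solution activity of such voxels.

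**Lemma 5.1.** *Let $\lambda=0$ and $l\ge3$. For every $t>0$,*

$$\nu(t):=\sum_{j:\,x_{\star,j}>t\bar x_j}x_{\star,j}\le2N\,(d/t)^{1/(l-1)} .$$

*Proof.* All sums over $j$ are taken over the support of $x_\star$. By (6) and Jensen's inequality, $1/R_j(x)\le\sum_i\pi_{ij}\rho_i(x)$. Since $\rho_i(x)=(Px)_i/u_{\star,i}+\beta_i$, every EM iterate $x$ satisfies

$$\sum_j\frac{x_{\star,j}}{R_j(x)}\le\sum_ig_i(1-\beta_i)\rho_i(x)\le\langle x,R_\star\rangle+\frac N4\le\frac{5N}4 .$$

We have $\bar x_j=s\prod_{k<l}R_j(x^{(k)})$. The inequality between the arithmetic and geometric means therefore gives

$$\sum_jx_{\star,j}\,(s/\bar x_j)^{1/l}\le\frac{5N}4 .$$

Each index counted in $\nu:=\nu(t)$ satisfies $\bar x_j<\nu/t$. Restricting the last sum to these indices yields $(\nu/N)^{1-1/l}\le\frac54(d/t)^{1/l}$. The result follows because $(5/4)^{l/(l-1)}\le2$. ☐

The upper bound is obtained by comparing the iterates with a truncation of $x_\star$.

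**Theorem 5.2.** *Consider a problem in $\mathcal P(N,d)$ with $\lambda=0$. Let $l\ge3$, $\tau\le10^{-4}/(1+N\ln d/l)$ and $1/N\le\varepsilon\le1$. Then $E(x^{(l+k)})\le\varepsilon N$ whenever*

$$\tau k\ge d\,(10l/\varepsilon)^{l-1}.$$

*Proof.* Put $t:=\tau k\ge d$, $\alpha:=1/(l-1)\le1/2$ and $y:=\min\{x_\star,t\bar x\}$. Inequality (5) at $x_\star$ and Lemma 5.1 give

$$E(y)\le\sum_jx_{\star,j}\ln\frac{x_{\star,j}}{y_j}=\int_t^\infty\nu(\theta)\frac{d\theta}\theta\le2(l-1)N(d/t)^\alpha .$$

Similarly,

$$\|y-\bar x\|_W^2\le N+\sum_jx_{\star,j}\min\Big\{\frac{x_{\star,j}}{\bar x_j},t\Big\}=N+\int_0^t\nu(\theta)\,d\theta\le N+4Nt\,(d/t)^\alpha .$$

We substitute these estimates into (10), with $\Delta=N\ln d/l$, and use $N+\Delta\le Nd$. This gives

$$E(x^{(l+k)})\le(2l+8)N(d/t)^\alpha+\tfrac12\le5lN(d/t)^\alpha+\tfrac12\le\varepsilon N .\qquad☐$$

Finally, we show that both the exponent $l-1$ and the factor $d$ are attained. The example works for every regularizer allowed in (1), provided that it is weak relative to the target accuracy.

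**Theorem 5.3.** *Let $l\ge3$, $d\ge4$ and $\gamma\in(0,1/2]$. Put $\vartheta:=\min\{1,\ln d/l\}$, and let $1/N\le\varepsilon\le10^{-7}\vartheta$. There is a problem in $\mathcal P(N,d)$, with three bins and background $\gamma$, such that for all $\varphi$, $B$, $r$, $\tau$ and all $\lambda\ge0$ with $\eta\le\varepsilon$,*

$$\Phi(x^{(l+k)})-\min_{x\ge0}\Phi(x)>\varepsilon N\qquad\text{whenever}\qquad0\le\tau k\le T:=d\,(10^{-7}\vartheta/\varepsilon)^{l-1}.$$

*Proof.* Put $\delta:=\vartheta/10$, $K:=\lceil20\varepsilon N\rceil\le21\varepsilon N$ and $n:=N-K\ge0.9N$. Denote two coordinates of $x$ by $a$ and $z$, and the sum of the others by $y$.

The first bin has count $n$ and mean proportional to $n/2+y+(1+\delta)z$. The second has count $K$ and mean proportional to $K/2+a+\delta y/4$. As in Section 4, we scale the constant terms to $\gamma$ and complete the column sums by a bin with count zero.

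We first show that an accurate image needs the voxel $a$. Given $x\ge0$, let $\widehat x$ have $\widehat y=0$, $\widehat z=z+y/(1+\delta)$ and $\widehat a=K/2$. The first bin has the same mean at both points. Using $\ln(\frac12+t)\le2t-\ln2$, we obtain

$$E(x)\ge F(x)-F(\widehat x)=\frac{\delta y}{1+\delta}+a-\frac K2-K\ln\Big(\frac12+\frac{a+\delta y/4}K\Big)\ge0.19K-a . \tag{26}$$

Next we show that $a$ is suppressed before freezing. For $k<l$, equation (3) gives $\|x^{(k+1)}\|_1\le N+\eta\|x^{(k)}\|_1$. Hence $\|x^{(k)}\|_1\le1.01N$ and

$$Q:=\frac n{n/2+y+(1+\delta)z}\ge\frac12 .$$

We have $y^+\ge y(Q-\eta)$ and $z^+\le z((1+\delta)Q+\eta)$. Since $\eta\le\delta/10$, the ratio $z/y$ is multiplied by at most $1+2\delta$ in each step. Thus $z/y\le d^{1/5}/(d-2)\le1$ up to time $l$. It follows that

$$y^+\ge\frac{ny}{n/2+2.1y}-1.01\eta N .$$

Initially $y\ge N/2$, so induction gives $y\ge n/5$. Therefore $R_a+\eta\le4K/(\delta y)+\varepsilon\le5000\varepsilon/\vartheta$ at each of the first $l$ steps, and

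$$a_l\le\frac Nd\Big(\frac{5000\varepsilon}\vartheta\Big)^l .$$

Since $R_a\le2$ everywhere, each frozen step increases $a$ by at most $2\tau a_l$. Using $T\ge1$ and $1/\vartheta\le l$, we find for $\tau k\le T$ that

$$a_{l+k}\le3Ta_l\le15000\,l\,(5\cdot10^{-4})^{l-1}\varepsilon N\le\varepsilon N .$$

By (26), $E(x^{(l+k)})\ge2.8\varepsilon N$. The theorem follows from $\Phi\ge F$ and $\min\Phi\le F(x_\star)+\eta N$. ☐

The same proof applies to any sequence of nonnegative frozen step sizes, with $\tau k$ replaced by their sum.

For $\lambda=0$ and fixed $l\ge3$, in the common range of Theorems 5.2 and 5.3, the worst-case iteration count has exact order $d\,\varepsilon^{-(l-1)}/\tau$, with constants depending only on $l$. For $l=100$ the exponent is $99$. By Lemma 2.1, the iteration that is never frozen reaches the same accuracy within $\lceil\varepsilon^{-1}\ln d\rceil$ steps.

For $l\ge\ln d$ we may also take $\varepsilon=10^{-7}\ln d/(2l)$, provided that this is at least $1/N$. The error then stays above a fixed fraction of $N\ln d/l$, the EM guarantee at the freezing time, for at least $d\,2^{l-1}$ further iterations.

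## 6 Concluding Remarks

We have determined two worst-case costs of freezing the EM-preconditioner on the class $\mathcal P(N,d)$. For zero or sufficiently weak regularization, keeping the unit step requires a freezing time of order $N\ln d$. For the unregularized problem, a smaller step restores convergence at any freezing time, but the complexity exponent is then exactly $l-1$ for $l\ge3$. The first cost comes from preconditioner entries that later prove too large, and the second from entries that later prove too small.

These results have limits. The system matrices are constructed rather than derived from a scanner geometry, and the constants are far too large to draw conclusions about the experiments in [7]. The threshold $\lambda_0$ in Theorem 3.4 is not explicit, and we prove no upper bound for strong regularization. A positive floor on the preconditioner, as in [4, 10], removes the mechanism behind Theorem 5.3. A floor does not reduce the large entries responsible for Theorem 4.5, but we have not analyzed the floored iteration.

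## References

[1] P. Chen, J. Huang, and X. Zhang. A primal-dual fixed point algorithm for minimization of the sum of three convex separable functions. *Fixed Point Theory and Applications*, 2016:54, 2016. Theorem numbering as in arXiv:1512.09235.

[2] L. Chizat. Convergence rates of gradient methods for convex optimization in the space of measures. *Open Journal of Mathematical Optimization*, 3, 2022.

[3] A. R. De Pierro. A modified expectation maximization algorithm for penalized likelihood estimation in emission tomography. *IEEE Transactions on Medical Imaging*, 14:132–137, 1995.

[4] M. J. Ehrhardt, Z. Kereta, and G. Schramm. Fast PET reconstruction with variance reduction and prior-aware preconditioning. arXiv:2506.04976, 2025.

[5] R. Harman and L. Pronzato. Improvements on removing nonoptimal support points in D-optimum design algorithms. *Statistics & Probability Letters*, 77:90–94, 2007.

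[6] A. N. Iusem. A short convergence proof of the EM algorithm for a specific Poisson model. *Brazilian Journal of Probability and Statistics*, 6:57–67, 1992.

[7] A. Krol, S. Li, L. Shen, and Y. Xu. Preconditioned alternating projection algorithms for maximum *a posteriori* ECT reconstruction. *Inverse Problems*, 28:115005, 2012.

[8] H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *Advances in Neural Information Processing Systems*, 36, 2023.

[9] Y. Lin, Y. He, C. R. Schmidtlein, and D. Han. An accelerated preconditioned proximal gradient algorithm with a generalized Nesterov momentum for PET image reconstruction. arXiv:2409.13344, 2024.

[10] Y. Lin, C. R. Schmidtlein, Q. Li, S. Li, and Y. Xu. A Krasnoselskii-Mann algorithm with an improved EM preconditioner for PET image reconstruction. *IEEE Transactions on Medical Imaging*, 38:2114–2126, 2019.

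[11] T. Modrzyk, E. Bretin, and V. Maxim. Right Bregman proximal gradient with application to Poisson inverse problems. arXiv:2610.06579, 2026.

[12] L. Shepp and Y. Vardi. Maximum likelihood reconstruction for emission tomography. *IEEE Transactions on Medical Imaging*, 1:113–122, 1982.

[13] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher. Composite self-concordant minimization. *Journal of Machine Learning Research*, 16:371–416, 2015.

[14] R. Zhao. Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601, 2022.
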